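# The Optimal Size of Stable Coresets: Matching Bounds for Smooth Losses under General Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang and Khanna (2025) call a weighted subset of the training data stable if its gradient matches the full gradient in mean square over a posterior on the model weights. Their landscape-alignment bounds take this error as an input. They leave open how small it can be made with $k$ points.

We answer this question in the worst case over datasets of individually $\beta$-smooth losses on $\mathbb R^d$ with gradient variance at most $v$. For every posterior with a finite second moment, the size needed for error $\epsilon\le v$ is, up to absolute constants,

$$\min\Big\{\frac v\epsilon,\ \min_{N\ge1}\Big(dN+\frac{\beta^2W_N}{\epsilon}\Big)\Big\}.$$

Here $W_N$ is the largest residual that rank-$N$ PCA leaves on a 1-Lipschitz image of the posterior. The lower bound comes from a construction that turns Lipschitz maps into gradients of smooth losses, with constants independent of $d$. We also show that posterior-averaged facility location, solved on the whole dataset with exact expectations and cluster-size weights, can need exponentially more points. For a spherical Gaussian on $r$ of the weights, with all parameters except $k$ fixed, the optimal error is $\Theta(k^{-1-2/r})$, uniform sampling gives $\Theta(k^{-1})$, and facility location gives $\Omega((\log k)^{-2/r})$.

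## 1 Introduction

A gradient-matching coreset is chosen at one value of the weights and then used at others. Chang and Khanna (2025) address this mismatch by asking the gradients to agree on average over Gaussian perturbations of the weights. They bound the Hessian and Newton-step discrepancies in terms of the resulting stability error, and they select coresets through a facility-location problem.

The value of such bounds depends on the error that a given budget can achieve. Uniform sampling achieves $v/k$ without inspecting the data. If the posterior is a point mass, Carathéodory's theorem achieves error zero with $d+1$ points. A posterior that is spread out lies between these cases. Its shape is also a design choice: Chang and Khanna compare spherical Gaussians, Gaussians on the normalization layers only, inverse-Hessian Gaussians and ensembles.

We find that one sequence of numbers attached to the posterior governs all of these choices. An upper bound is natural. Spend about $dN$ points to match $N$ principal components of each gradient coordinate exactly, and let the remaining points average out the residual. This argument treats the gradients as arbitrary Lipschitz vector fields. Gradients are far more constrained, since all $d$ coordinates come from one scalar function, so one might expect a better method. Our main result is that this structure saves at most a constant factor.

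Our contributions, all for individually smooth losses and worst-case data, are the following.

- **Optimal coreset size.** Theorem 3.2 determines the size up to absolute constants, for every dimension and every posterior with a finite second moment. The lower bound allows arbitrary real weights and unlimited computation. For weights that sum to one, it also holds for convex losses.
- **An exponential gap for facility location.** For Gaussian posteriors, exact or greedy facility location with cluster-size weights can need $e^{\Omega(dN)}$ points to reach an error that $O(dN)$ well-chosen points achieve (Theorem 3.4).
- **Explicit rates.** We evaluate the optimum for Gaussian posteriors and for ensembles of roughly equidistant models. For example, if $r$ weights are perturbed with variance $\sigma$ and $v\le\beta^2\sigma$, no selection rule improves on $v/k$ by more than a constant factor for any $k\le2^rd$.

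Related work is discussed in Appendix A.1.

## 2 Background

A *posterior* is a probability measure $\mu$ on $\mathbb R^d$ with a finite second moment. We write $|\cdot|$ for the Euclidean norm, $\|g\|^2=\int|g|^2d\mu$ and $\|g\|_1=\int|g|\,d\mu$. A function is $\beta$-smooth if its gradient is $\beta$-Lipschitz on all of $\mathbb R^d$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

For $\beta,v>0$, let $\mathcal D(\beta,v)$ consist of all finite lists $l_1,\dots,l_n$ of $\beta$-smooth losses whose average $l$ satisfies

$$\frac1n\sum_{i=1}^n\|\nabla l_i-\nabla l\|^2\le v .$$

A coreset of size $k$ is a probability vector $\gamma$ with at most $k$ nonzero entries. Its stability error is

$$\operatorname{err}(\gamma)=\Big\|\sum_i\gamma_i\nabla l_i-\nabla l\Big\|^2. \tag{1}$$

For $\mu=\mathcal N(\bar w,\sigma I)$, the condition $\operatorname{err}(\gamma)\le\epsilon$ is the $(\sigma,\epsilon,\bar w)$-stability of Chang and Khanna (2025, Definition 3.1). We study the optimal error and the optimal size,

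$$e_k=\sup_{\mathcal D(\beta,v)}\ \min_{\gamma\text{ of size }k}\operatorname{err}(\gamma),\qquad k^*(\epsilon)=\min\{k\ge1:e_k\le\epsilon\}.$$

Drawing $k$ points uniformly with replacement has expected error at most $v/k$, so $e_k\le v/k$.

The selection problem of Chang and Khanna (2025, Eq. 6), written with a fixed budget, is

$$\min_{|S|\le k}\ \sum_{i=1}^n\min_{j\in S}\|\nabla l_i-\nabla l_j\|_1. \tag{2}$$

As in Craig (Mirzasoleiman et al., 2020), each selected point is weighted by the fraction of the data nearest to it. We call this rule *facility location*. Its greedy version starts from the best singleton and adds one point at a time.

## 3 Optimal Stable Coresets: The Width of the Posterior

For a Lipschitz map $F:\mathbb R^d\to\mathbb R^p$, let $\lambda_1(F)\ge\lambda_2(F)\ge\cdots$ be the eigenvalues of $\int FF^\top d\mu$.

**Definition 3.1 (Width).** For an integer $N\ge0$, set

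$$W_N=\sup_F\ \sum_{i>N}\lambda_i(F),$$

where the supremum is over all $p$ and all 1-Lipschitz maps $F:\mathbb R^d\to\mathbb R^p$.

Constant maps show that $W_0=\infty$. By the singular value decomposition,

$$\sum_{i>N}\lambda_i(F)=\min_{V\subset L^2(\mu),\ \dim V\le N}\ \sum_{a=1}^p\operatorname{dist}(F_a,V)^2. \tag{3}$$

Taking $V$ to be the constants gives $W_1\le\operatorname{tr}\operatorname{Cov}(\mu)<\infty$.

**Theorem 3.2.** *For every $d$, every posterior, all $\beta,v>0$ and all $k\ge1$,*

$$\frac ck\min\big\{v,\ \beta^2W_{\lfloor16k/d\rfloor}\big\}\ \le\ e_k\ \le\ \frac1k\min\big\{v,\ 6\beta^2W_{\lfloor k/(8d)\rfloor}\big\}. \tag{4}$$

*The lower bound holds on a dataset of $2k$ losses, even if the $k$ weights may be arbitrary real numbers. For $0<\epsilon\le v$,*

$$k^*(\epsilon)\asymp\min\Big\{\frac v\epsilon,\ \min_{N\ge1}\Big(dN+\frac{\beta^2W_N}\epsilon\Big)\Big\}. \tag{5}$$

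**Discussion.** Optimal selection keeps the factor $1/k$ of random sampling. It replaces the variance $v$ by the residual that remains after about $k/d$ principal components are matched. The proof is in Appendices A.2 and A.3.

Convexity does not change the answer. Replacing each $l_i$ by $l_i/2+\beta|w|^2/4$ gives convex $\beta$-smooth losses. This divides (1) by exactly four whenever the weights sum to one.

**Gaussian posteriors.** For a Gaussian, the supremum in Definition 3.1 can be read from a single kernel. Let $T_\theta$ be the integral operator on $L^2(\mu)$ with kernel $\exp(-|x-y|^2/(2\theta))$. It has trace one. For $N\ge1$, define

$$\theta_N=\inf\{\theta>0:\text{the }N\text{ largest eigenvalues of }T_\theta\text{ sum to at least }1/2\}.$$

**Proposition 3.3.** *Every posterior satisfies $W_N\ge\theta_N/2$. Every Gaussian posterior, with any nonzero covariance, satisfies $W_N\le C\theta_N$.*

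The proof is in Appendix A.4, which also gives the eigenvalues in closed form. We now compare facility location with the optimum.

**Theorem 3.4.** *Fix a posterior, $\beta,v>0$ and $N\ge1$. For every integer $n$ with $500\le n\le c\,e^{cdN}$, there is a dataset of $2n+1$ losses in $\mathcal D(\beta,v)$ with the following property. For every $1\le k\le n/500$, both exact and greedy facility location return weights with*

$$\operatorname{err}(\gamma)\ge c\min\{v,\ \beta^2\theta_N\}.$$

*For a Gaussian posterior, $\theta_N$ may be replaced by $W_N$.*

**Discussion.** For a Gaussian posterior, Theorem 3.2 gets below this error with $O(dN)$ points. Facility location can therefore need exponentially more points than the optimum. The hard dataset has one biased example that is the nearest neighbor of every other example, so it receives almost all of the weight. Solving (2) more accurately does not help. The proof is in Appendix A.5.

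## 4 Examples: When Does Selection Beat Random Sampling?

**Perturbing some or all of the weights.** Let $\mu$ perturb $r$ of the $d$ coordinates independently with variance $\sigma$ and fix the others. The case $r=d$ is the spherical posterior. Perturbing only the normalization layers gives $r\ll d$. Let $q(N)$ be the largest integer $q\ge1$ with $\binom{r+q-1}{r}\le N$.

**Corollary 4.1.** *For this posterior, $W_N\asymp\sigma r^2/\big(q(N)(q(N)+r)\big)$ for all $N\ge1$. For $k\ge8d$ and $q=q(\lfloor k/d\rfloor)$,*

$$e_k\asymp\frac1k\min\Big\{v,\ \frac{\beta^2\sigma r^2}{q(q+r)}\Big\}.$$

Together with (4), this gives the following regimes, which are verified in Appendix A.4.

| Budget | Order of $e_k$ |
|---|---|
| $k<d/16$ | $v/k$ |
| $8d\le k\le d\,r^A$, with constants depending on $A$ | $\min\{v,\ \beta^2\sigma r\}/k$ |
| $k\ge2\cdot4^r d$ | $\min\{v,\ \beta^2\sigma(d/k)^{2/r}\}/k$ |

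Once the budget passes a constant multiple of $d$, the effective variance is capped at about $\beta^2\sigma r$. A further increase by any fixed power of $r$ lowers it by only a constant factor. If $v\le\beta^2\sigma$, then $e_k\asymp v/k$ for all $k\le2^rd$.

**The three rules at large budgets.** Fix all parameters except $k$, and apply Theorem 3.4 with $n=500k$ and $N$ a large multiple of $\log k$. The worst-case errors are then as follows.

| Optimal selection | Uniform sampling, in expectation | Facility location |
|---|---|---|
| $\Theta(k^{-1-2/r})$ | $\Theta(k^{-1})$ | $\Omega((\log k)^{-2/r})$ |

**Ensembles.** Let $\mu$ be uniform on $J\ge2$ models whose pairwise distances lie in $[\Delta,2\Delta]$. Then $W_1\le2\Delta^2$ and $W_J=0$. Map the models to orthogonal vectors of length $\Delta/\sqrt2$, and extend this map to a 1-Lipschitz map on $\mathbb R^d$ by Kirszbraun's theorem. This gives $W_N\ge\Delta^2/4$ for $N\le J/2$. Hence, for $\epsilon\le v$,

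$$k^*(\epsilon)\asymp\min\{v/\epsilon,\ \ d+\beta^2\Delta^2/\epsilon,\ \ dJ\}.$$

## 5 Future Directions and Limitations

Our lower bounds concern worst-case data, and a particular dataset may admit much smaller coresets. They bound the stability error, not the Hessian discrepancy or test accuracy. We do not determine the optimum under an additional bound on the Lipschitz constant of the Hessians.

The upper bound uses exact inner products in $L^2(\mu)$, and we make no claim about its practical cost. Theorem 3.4 concerns problem (2). It does not cover the random pools and finitely many posterior samples used in Chang and Khanna's implementation.

## A Appendix

### A.1 Related work

**Coresets and quadrature.** The error (1) is the squared weighted Fisher information distance used by Campbell and Broderick (2019). Their constructions give $O(1/k)$ squared error, as well as geometric decay with data-dependent constants. Hayakawa et al. (2022) bound the squared error of convex-weight quadrature in terms of an eigenvalue tail. Neumayer et al. (2026) obtain the extra factor $1/k$ for positive quadrature. Treating a main part exactly and sampling the remainder goes back to Bakhvalov (1959).

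Our upper bound belongs to this line of work. Lemma A.3 is a second-moment version of the rounding of Bansal (2019), and we claim no novelty for it. To our knowledge, a matching lower bound for gradients of smooth losses, uniform in the posterior and the dimension, was not known.

**Lipschitz maps.** Adcock et al. (2024) determine exact widths for Lipschitz operators normalized in a Gaussian Sobolev norm. Lanthaler (2024) proves entropy lower bounds for Lipschitz classes, and Liu (2026) studies minimax learning rates under product measures. Proposition 3.3 is a related width estimate, normalized by the Lipschitz constant. We prove it in the form needed here.

**Ingredients of the constructions.** Using fast oscillations to prescribe derivatives goes back to Nash (1954). Alberti (1991) showed that a vector field agrees with a gradient outside a set of small measure, but without the dimension-free smoothness bound that we need. We obtain such a bound for modulated fields through the extension theorem of Wells (1973) and Le Gruyer (2009). The common nearest neighbor in Theorem 3.4 is a hub in the sense of Radovanović et al. (2010).

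### A.2 From Lipschitz maps to gradients

We use the following result of Wells (1973) and Le Gruyer (2009); see also Azagra et al. (2018).

**Theorem A.1 (Extension).** *Let $E\subset\mathbb R^d$, $a:E\to\mathbb R$, $G:E\to\mathbb R^d$ and $M>0$. Suppose that for all $x,y\in E$,*

$$a(y)\le a(x)+\tfrac12\langle G(x)+G(y),y-x\rangle+\tfrac M4|x-y|^2-\tfrac1{4M}|G(x)-G(y)|^2 .$$

*Then some $M$-smooth $f$ satisfies $f=a$ and $\nabla f=G$ on $E$.*

In particular, the hypothesis holds with $M=5M_0$ if, for all $x,y\in E$,

$$|G(x)-G(y)|\le M_0|x-y|,\qquad|a(y)-a(x)-\langle G(x),y-x\rangle|\le M_0|x-y|^2. \tag{6}$$

To see this, average the second bound over the two orders of $x,y$ and use $5/4-1/20\ge1$.

**Lemma A.2.** *For each $\eta\in(0,1)$ there is an $L$, depending only on $\eta$, such that the following holds. Let $F:\mathbb R^d\to\mathbb R^p$ and $\rho:\mathbb R^d\to[0,\infty)$ be 1-Lipschitz, with $|F|\le\rho$ and $\|F\|>0$. Then there are a Borel set $U$ and a random field $Z:\mathbb R^d\to\mathbb R^d$, linear in finitely many independent standard Gaussians, such that:*

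*(a) For all $w\in\mathbb R^d$ and $g\in L^2(\mu;\mathbb R^d)$,*

$$\mathbb E|Z(w)|^2\le\rho(w)^2,\qquad\mathbb E\|Z\|^2\ge\frac{\|F\|^2}4,\qquad\mathbb E\langle Z,g\rangle^2\le\frac{\lambda_1(F)}d\|g\|^2.$$

*(b) On an event of probability at least $1-\eta$, there is an $L$-smooth $f$ with $|\nabla f|\le L\rho$ everywhere and $\|\mathbf 1_U\nabla f-Z\|\le\eta\|\rho\|$.*

*If $\rho$ is constant, then $U=\mathbb R^d$.*

*Proof.* Let $R\ge4$ be a large number, chosen at the end as a function of $\eta$.

**Step 1: The field.** For $h\in\{2^t:t\in\mathbb Z\}$, define the shell $U_h=\{h/2<\rho\le h\}$. Keep either the even or the odd exponents $t$, so that the union $U$ of the kept shells carries at least half of $\int|F|^2d\mu$. If $\rho$ is constant, this forces $U=\mathbb R^d$. From now on, $h$ ranges over the kept values. Since $\rho$ is 1-Lipschitz,

$$|x-y|\ge h/4\qquad\text{for }x\in U_h,\ y\in U_{h'},\ h'<h. \tag{7}$$

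Let $H=\Gamma F$, where $\Gamma$ is a $d\times p$ standard Gaussian matrix. The coordinates $H_j$ are independent. Moreover, $H_j(x)$ has variance $|F(x)|^2$, and $H_j(x)-H_j(y)$ has variance at most $|x-y|^2$.

On $U_h$, put $\omega=R^2\sqrt d/h$ and $t_j(w)=\omega w_j+\phi_{h,j}$. Choose the deterministic phase $\phi_{h,j}\in\{0,\pi/2\}$ so that

$$\int_{U_h}\cos^2(t_j)\,|F|^2d\mu\ge\frac12\int_{U_h}|F|^2d\mu .$$

Define $Z_j=d^{-1/2}\cos(t_j)H_j$ on $U$, and $Z=0$ elsewhere. The first two claims of (a) follow directly. For the third,

$$\mathbb E\langle Z,g\rangle^2=\frac1d\sum_j\Big|\int_UF\cos(t_j)\,g_j\,d\mu\Big|^2\le\frac{\lambda_1(F)}d\sum_j\|g_j\|^2 .$$

**Step 2: A net.** Let $X_h$ be a maximal subset of $U_h$ with pairwise distances at least $h/R^4$. Call $x\in X_h$ *good* if

$$|H(x)-H(y)|\le R\sqrt d\,|x-y|\quad\text{for all }y\in X_h\text{ with }|x-y|\le2h.$$

By a volume comparison, there are at most $(5R^4)^d$ such points $y$. Each violates the inequality with probability at most $\Pr(\chi_d^2>R^2d)\le(\sqrt2e^{-R^2/4})^d$. Take $R$ large enough that $p_R:=8R^4e^{-R^2/4}\le1$. Then each net point fails to be good with probability at most $p_R^d\le p_R$.

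On $U_h$, let $\bar H_j$ be $H_j$ clipped to $[-Rh,Rh]$. All good $x,y\in X_h$ satisfy

$$|\bar H(x)-\bar H(y)|\le R\sqrt d\,|x-y|. \tag{8}$$

For $|x-y|\le2h$ this follows from goodness. For $|x-y|>2h$ it follows from $|\bar H|\le Rh\sqrt d$.

**Step 3: Values and gradients.** On $U_h$, define

$$a=\frac1{\omega\sqrt d}\sum_j\sin(t_j)\bar H_j,\qquad G_j=\frac1{\sqrt d}\cos(t_j)\bar H_j .$$

Then $|a|\le h^2/R$ and $|G|\le Rh$. Let $Y$ be the set of points at distance at least $h/4$ from every good point of $X_h$, for every $h$. Prescribe the value and gradient $(a,G)$ at the good points, and $(0,0)$ on $Y$. We verify (6) with $M_0=2R^3$.

First let $x\ne y$ be good points of the same shell. By (8),

$$|G(x)-G(y)|\le d^{-1/2}(Rh\omega+R\sqrt d)|x-y|=(R^3+R)|x-y|.$$

The remainder $a(y)-a(x)-\langle G(x),y-x\rangle$ equals

$$\frac1{\omega\sqrt d}\sum_j\sin t_j(y)\,\big(\bar H_j(y)-\bar H_j(x)\big)+\frac1{\omega\sqrt d}\sum_j\bar H_j(x)\big(\sin t_j(y)-\sin t_j(x)-\omega(y_j-x_j)\cos t_j(x)\big).$$

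By Cauchy–Schwarz and (8), the first term has magnitude at most $h|x-y|/R$. This is at most $R^3|x-y|^2$, because $|x-y|\ge h/R^4$. By Taylor's theorem, the second term has magnitude at most $Rh\omega|x-y|^2/(2\sqrt d)=R^3|x-y|^2/2$. So (6) holds for this pair.

Pairs within $Y$ satisfy (6) trivially. For any remaining pair, let $h$ be the largest scale of a good point in it. Then $|x-y|\ge h/4$, by (7) or by the definition of $Y$. The two left-hand sides of (6) are therefore at most $8R|x-y|$ and $(32/R+4R)|x-y|^2$, which suffices.

Theorem A.1 now gives a $10R^3$-smooth $f$ with the prescribed data. On $Y$ we have $\nabla f=0$. Any $w\notin Y$ is within $h/4$ of a good point of some $X_h$. In that case $\rho(w)>h/4$, and

$$|\nabla f(w)|\le Rh+10R^3h/4\le11R^3\rho(w).$$

Set $L=11R^3$.

**Step 4: The approximation.** For $w\in U_h$, let $x$ be the first point, in a fixed enumeration of $X_h$, with $|x-w|<h/R^4$. If $x$ is good, then $|\nabla f(w)-G(x)|\le10h/R$. Otherwise, this difference is at most $12R^3h$. Hence $|\nabla f(w)-Z(w)|\le B(w)$, where

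$$B(w)=\frac{10h}R+12R^3h\,\mathbf 1\{x\text{ is not good}\}+|G(x)-Z(x)|+|Z(x)-Z(w)|.$$

The clipping error obeys $(|H_j|-Rh)_+\le H_j^2/(Rh)$. So the third term has root mean square at most $\sqrt3h/R$. Changing first $H$ and then the cosines shows that the fourth has root mean square at most

$$|x-w|\,(1+\omega h/\sqrt d)\le h(R^{-4}+R^{-2}).$$

Since $h<2\rho(w)$, we obtain

$$\big(\mathbb EB(w)^2\big)^{1/2}\le2\rho(w)\big(13/R+12R^3\sqrt{p_R}\big).$$

Choose $R$ so that the right-hand side is at most $\eta^{3/2}\rho(w)$. Markov's inequality then gives $\int_UB^2d\mu\le\eta^2\|\rho\|^2$ with probability at least $1-\eta$. This proves (b). ∎

### A.3 Proof of Theorem 3.2

**Lower bound.** Put $N=\lfloor16k/d\rfloor$. We may assume $W_N>0$. Fix a finite $\theta\in(0,W_N)$ and a 1-Lipschitz $F$ with $\sum_{i>N}\lambda_i(F)>\theta$. Compose $F$ with the linear contraction that lowers its first $N$ eigenvalues to $\lambda_{N+1}(F)$, and then scale it down until $\|F\|^2=\theta$. The new map is 1-Lipschitz, and its first $N+1$ eigenvalues are equal. Therefore

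$$\frac{\lambda_1(F)}d\le\frac\theta{d(N+1)}\le\frac\theta{16k}.$$

Apply Lemma A.2 with $\rho=|F|$ and $\eta=1/20$. Let $V\subset L^2(\mu;\mathbb R^d)$ be any subspace of dimension at most $2k$, and put $Q=\operatorname{dist}(Z,\mathbf 1_UV)^2$. By (a),

$$\mathbb EQ\ge\frac\theta4-2k\cdot\frac\theta{16k}=\frac\theta8.$$

As the squared norm of a centered Gaussian vector, $Q$ satisfies $\mathbb EQ^2\le3(\mathbb EQ)^2$. The Paley–Zygmund inequality gives $\Pr(Q\ge\theta/16)\ge1/12>\eta$. This event therefore meets the event in (b), and some $L$-smooth $f$ has

$$\|\nabla f\|\le L\sqrt\theta,\qquad\operatorname{dist}(\nabla f,V)\ge\operatorname{dist}(\mathbf 1_U\nabla f,\mathbf 1_UV)\ge\frac{\sqrt\theta}4-\frac{\sqrt\theta}{20}=\frac{\sqrt\theta}5.$$

Apply this repeatedly, with $V$ the span of the gradients already chosen, and divide by $L\sqrt\theta$. We obtain gradients $g_1,\dots,g_{2k}$ of $\theta^{-1/2}$-smooth functions such that

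$$\|g_i\|\le1,\qquad\operatorname{dist}(g_i,\operatorname{span}\{g_j:j<i\})\ge b:=1/(5L).$$

The parallelepiped spanned by all of them has volume at least $b^{2k}$. The one spanned by any $k$ of them has $k$-dimensional volume at most one.

Draw $t$ uniformly from $[-1,1]^{2k}$. For $|S|=k$, let $P_S$ project onto the orthogonal complement of $\operatorname{span}\{g_i:i\in S\}$. Then $P_S\sum_it_ig_i$ is uniform on a $k$-dimensional parallelepiped. Its volume is $2^k$ times the ratio of the two volumes above, so it is at least $(2b^2)^k$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Hence

$$\Pr\Big(\Big\|P_S\sum_it_ig_i\Big\|\le\frac{b^2\sqrt k}9\Big)\le\Big(\frac{\sqrt{2\pi e}}{18}\Big)^k<4^{-k}.$$

There are fewer than $4^k$ sets $S$, so some $t$ avoids all of these events.

Take losses with $\nabla l_i=ut_ig_i$, where $u^2=\min\{v,\beta^2\theta\}$. They form a dataset in $\mathcal D(\beta,v)$. For any real $\gamma$ supported in a set $S$ of size $k$,

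$$\operatorname{err}(\gamma)\ge\|P_S\nabla l\|^2\ge\frac{b^4u^2}{324k}.$$

Taking $\theta=\frac12\min\{W_N,v/\beta^2\}$ proves the lower bound in (4).

**Upper bound.** We use a rounding lemma.

**Lemma A.3.** *Let $g_1,\dots,g_n$ lie in a Hilbert space, let $V$ be a subspace of dimension $D$, and put $\tau=\frac1n\sum_i\operatorname{dist}(g_i,V)^2$. For every integer $m\ge1$, some probability vector $\gamma$ with at most $m+2(D+1)$ nonzero entries satisfies $\|\sum_i(\gamma_i-1/n)g_i\|^2\le2\tau/m$.*

*Proof.* We may assume $m<n$. Let $P_V$ project onto $V$, and put $y_i=g_i-P_Vg_i$. Consider the polytope of $x\in[0,1]^n$ with $\sum_ix_i=m$ and $\sum_i(x_i-m/n)P_Vg_i=0$. On it, minimize

$$\Phi(x)=\Big\|\sum_i(x_i-m/n)y_i\Big\|^2+2\sum_ix_i(1-x_i)\|y_i\|^2.$$

The constant vector $m/n$ shows that the minimum is at most $2m\tau$. Choose a minimizer $x$ whose set $A$ of fractional coordinates is as small as possible.

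Suppose $|A|>2(D+1)$. The directions $z\in\mathbb R^A$ that preserve the equality constraints form a space of dimension greater than $|A|/2$. The quadratic part of $\Phi$ in direction $z$ is

$$\Big\|\sum_{i\in A}z_iy_i\Big\|^2-2\sum_{i\in A}z_i^2\|y_i\|^2.$$

This form has at most $|A|/2$ positive eigenvalues, because the Gram matrix of the normalized nonzero $y_i$ has trace at most $|A|$. So $\Phi$ is concave along some feasible direction $z\ne0$. One endpoint of the feasible segment through $x$ is then a minimizer with fewer fractional coordinates, a contradiction.

Thus $|A|\le2(D+1)$. At most $m$ coordinates of $x$ equal one, and $\gamma=x/m$ has error at most $\Phi(x)/m^2$. ∎

For any dataset in $\mathcal D(\beta,v)$, the map $F=(\nabla l_1,\dots,\nabla l_n)/(\beta\sqrt n)$ is 1-Lipschitz. For $N\ge1$, let $V_0$ attain (3) for this map. Apply Lemma A.3 to $g_i=\nabla l_i$ and $V=V_0^d$, so that $D\le dN$ and $\tau\le\beta^2W_N$. This gives

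$$e_{m+4dN}\le2\beta^2W_N/m. \tag{9}$$

For $k\ge8d$, take $N=\lfloor k/(8d)\rfloor$ and $m=\lfloor k/2\rfloor\ge k/3$. Together with $e_k\le v/k$ and $W_0=\infty$, this proves the upper bound in (4).

**The size formula.** Let $K$ be the right-hand side of (5). Uniform sampling and (9) give $k^*(\epsilon)\le CK$. Conversely, suppose $e_k\le\epsilon$, and put $N=\lfloor16k/d\rfloor$. By (4), either $v/\epsilon\le k/c$, or $N\ge1$ and $\beta^2W_N/\epsilon\le k/c$. In both cases $K\le(16+1/c)k$. ∎

### A.4 Proofs of Proposition 3.3 and Corollary 4.1

**Lower bound on the width.** Let $0<\theta<\theta_N$. Take a feature map $\Psi$ into $\ell_2$ with

$$\langle\Psi(x),\Psi(y)\rangle=\theta e^{-|x-y|^2/(2\theta)}.$$

It has norm $\sqrt\theta$ everywhere, and it is 1-Lipschitz because $1-e^{-s}\le s$. Its second-moment operator has the same nonzero eigenvalues as $\theta T_\theta$. Projecting onto sufficiently many leading eigenvectors gives a finite-dimensional 1-Lipschitz map $F$ with

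$$|F|\le\sqrt\theta,\qquad\sum_{i>N}\lambda_i(F)>\theta/2. \tag{10}$$

Letting $\theta$ increase to $\theta_N$ gives $W_N\ge\theta_N/2$.

**A basis in one dimension.** For $t\ge0$, divide $(-1,1)$ into $2^t$ equal intervals and pull them back under $y\mapsto y/(1+|y|)$. The resulting partitions of $\mathbb R$ are nested. If $z$ is the point nearest zero in the closure of the cell containing $y$, then

$$|y-z|\le2^{1-t}(1+|y|)^2.$$

A standard Gaussian $y$ has $\mathbb E(1+|y|)^4<20$. So every vector-valued 1-Lipschitz map is within squared $L^2(\mathcal N(0,1))$ distance $80/4^t$ of a step function on partition $t$.

Choose an orthonormal system $\psi_0,\psi_1,\dots$ whose first $2^t$ elements span the scalar step functions on partition $t$, for each $t$. It is complete because Lipschitz functions are dense. For every $m\ge1$, the squared coefficients of a 1-Lipschitz map at indices $m$ and above sum to at most $320/m^2$.

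**Upper bound on the width.** Let $\mu$ be Gaussian with nonzero covariance eigenvalues $s_1,\dots,s_r$. Use the tensor product of the basis above in standardized principal coordinates. For a 1-Lipschitz $F$, let $p_\alpha$ be the squared norm of its coefficient at $\alpha\in\mathbb Z_{\ge0}^r$. Applying the one-dimensional bound with the other coordinates fixed, and then integrating, gives

$$\sum_{\alpha:\ \alpha_j\ge m}p_\alpha\le320s_j/m^2. \tag{11}$$

Define $x_j>0$ by $x_j(1+x_j)=s_j/\theta$. The eigenvalues of $T_\theta$ are

$$\prod_{j=1}^r\frac1{1+x_j}\Big(\frac{x_j}{1+x_j}\Big)^{\alpha_j},\qquad\alpha\in\mathbb Z_{\ge0}^r \tag{12}$$

(Rasmussen and Williams, 2006, Section 4.3.1). They are the probabilities of a vector $\xi$ of independent geometric variables with means $x_j$. They decrease with $Y(\alpha)=\sum_j\alpha_j\log(1+1/x_j)$.

Suppose the $N$ largest eigenvalues, indexed by $\Lambda$, sum to at least $1/2$. Put $\tau=\min_{\alpha\notin\Lambda}Y(\alpha)>0$ and $b_j=1-(1+1/x_j)^{-1/\tau}$. Since $\Pr(Y(\xi)\le\tau)\ge1/2$,

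$$\frac1{2e}\le\mathbb Ee^{-Y(\xi)/\tau}=\prod_j\frac1{1+b_jx_j},\qquad\text{so}\qquad\sum_jb_jx_j\le2e-1. \tag{13}$$

For $\alpha\notin\Lambda$, we have

$$\sum_jb_j\alpha_j\ge1-\prod_j(1-b_j)^{\alpha_j}=1-e^{-Y(\alpha)/\tau}\ge1-1/e.$$

Set $m_j=\lfloor x_j/15\rfloor$. By (13), every such $\alpha$ satisfies

$$\sum_jb_j(\alpha_j-m_j)_+\ge1-\frac1e-\frac{2e-1}{15}>\frac13.$$

Summing (11) over $m>m_j$, and using $16(m_j+1)\ge1+x_j$, now gives

$$\sum_{\alpha\notin\Lambda}p_\alpha\le3\sum_jb_j\sum_\alpha p_\alpha(\alpha_j-m_j)_+\le3\sum_jb_j\frac{640s_j}{m_j+1}\le30720\,\theta\sum_jb_jx_j\le C\theta .$$

By (3), $W_N\le C\theta$. Taking the infimum over admissible $\theta$ proves Proposition 3.3. ∎

**Equal variances.** Now all $s_j=\sigma$, so all $x_j$ equal one value $x$. The eigenvalues (12) are ordered by total degree $\sum_j\alpha_j$. Exactly $n_q=\binom{r+q-1}r$ indices have total degree below $q$. Let $q=q(N)$, so that $n_q\le N<n_{q+1}$.

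If $x=q/(2r)$, Markov's inequality gives $\Pr(\sum_j\xi_j<q)\ge1/2$. The $N$ largest eigenvalues then sum to at least $1/2$.

Conversely, if they sum to at least $1/2$, then $\Pr(\sum_j\xi_j\le q)\ge1/2$. The calculation in (13) gives $rx(1-e^{-1/q})\le2e-1$, and hence $x\le8q/r$. Since $\theta=\sigma/(x(1+x))$, we conclude that

$$\frac{\sigma r^2}{64\,q(q+r)}\le\theta_N\le\frac{4\sigma r^2}{q(q+r)}.$$

For an integer $t\ge1$, translate the indices of degree below $q$ by $0,q,\dots,(t-1)q$ in the first coordinate. The translates are disjoint, so $n_{tq}\ge tn_q$. It follows that $q(tN)\le2t\,q(N)$. For $k\ge8d$, the two indices in (4) differ by a factor of at most 256, and $\lfloor k/d\rfloor$ lies between them. This proves Corollary 4.1. ∎

**The regimes in Section 4.** The first row follows from $W_0=\infty$.

For the second row, let $N\le r^A$ and $a=\lceil A\rceil+1$. If $r>a!$, then $n_{a+1}\ge r^a/a!>N$, so $q\le a$. Otherwise $q\le N\le(a!)^A$. In both cases $q$ is bounded in terms of $A$.

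For the third row, $N\ge4^r$ implies $q>r$ and $(q/r)^r\le N\le(2eq/r)^r$. Hence $W_N\asymp\sigma N^{-2/r}$. In particular, $k\le2^rd$ gives $W_{\lfloor16k/d\rfloor}\ge W_{32^r}\ge c\sigma$. So $e_k\asymp v/k$ in this range when $v\le\beta^2\sigma$.

### A.5 Proof of Theorem 3.4

**Many separated gradients.** We may assume $\theta_N>0$, and we set $\theta=\theta_N/2$. Delete the first $N$ principal components from the map in (10). The resulting 1-Lipschitz map $F$ satisfies

$$|F|\le\sqrt\theta,\qquad\|F\|^2\ge\theta/2,\qquad\lambda_1(F)\le\theta/N.$$

Apply Lemma A.2 with $\rho\equiv\sqrt\theta$ and $\eta=1/1400$, so that $U=\mathbb R^d$. Divide the field by $\sqrt\theta$ and call the result $Z$. Then

$$\mathbb E|Z(w)|^2\le1,\qquad\mathbb E\|Z\|^2\ge\frac18,\qquad\mathbb E\langle Z,g\rangle^2\le\frac{\|g\|^2}{dN}.$$

Hölder's inequality and the Gaussian fourth-moment bound give

$$\mathbb E|Z(w)|\ge\big(\mathbb E|Z(w)|^2/3\big)^{1/2}\ge\mathbb E|Z(w)|^2/\sqrt3.$$

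Hence $m:=\mathbb E\|Z\|_1$ lies in $[1/14,1]$, and $\eta\le m/100$. Both $\|Z\|$ and $\|Z\|_1$ are $(dN)^{-1/2}$-Lipschitz functions of the underlying standard Gaussians. By Gaussian concentration, each one-sided deviation from the mean by at least $\eta$ has probability at most $e^{-\eta^2dN/2}$.

Draw $2n$ independent copies $Z_i$. For $i\ne j$, the field $Z_i\pm Z_j$ has the law of $\sqrt2Z$. Suppose $n\le\frac15e^{\eta^2dN/4}$. A union bound over at most $8n^2$ events shows that, with probability at least $17/25$,

$$0.99m\le\|Z_i\|_1\le1.01m,\qquad\|Z_i\|\le2,\qquad\|Z_i\pm Z_j\|_1\ge1.40m\quad(i\ne j).$$

By Markov's inequality, at least $n$ of the copies satisfy Lemma A.2(b) with probability at least $1-2\eta$. Fix an outcome in both events. We obtain gradients $g_1,\dots,g_n$ of $L/\sqrt\theta$-smooth functions, each within $\eta$ of its copy in both norms. They satisfy $\|g_i\|\le3$ and $\|g_i\|_1\le1.02m$. Any two of the $2n$ fields $\pm g_i$ are at $\|\cdot\|_1$-distance at least $1.38m$.

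**The dataset.** Let the *hub* $g_0$ be a constant field of length $m/10$, which is the gradient of a linear function. Take losses whose gradients are

$$ug_0,\ \pm ug_1,\ \dots,\ \pm ug_n,\qquad u^2=\min\{v/9,\ \beta^2\theta/L^2\}.$$

This dataset belongs to $\mathcal D(\beta,v)$. In the metric of (2), the hub is within $1.12mu$ of every other point. Any two other points are at least $1.38mu$ apart.

**The selected coreset.** A set of at most $k$ points without the hub costs at least $1.38mu(2n-k)$. A set of $k$ points with the hub costs at most $1.12mu(2n-k+1)$. The latter is smaller because $2n-k\ge5$. So every exact solution contains the hub. The case $k=1$ shows that the greedy solution contains it too.

Every unselected point is assigned to the hub. Let $S'$ be the set of selected fields among the $\pm g_i$, so that $|S'|<k$. Since all $2n$ of these fields sum to zero,

$$\sum_i\gamma_i\nabla l_i-\nabla l=\frac u{2n+1}\Big((2n-|S'|)\,g_0+\sum_{g\in S'}g\Big).$$

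For $k\le n/500$, the norm of this difference is at least

$$\frac u{3n}\Big(\frac{2n-k}{140}-3k\Big)\ge\frac u{400}.$$

Squaring gives $\operatorname{err}(\gamma)\ge c\min\{v,\beta^2\theta_N\}$. The statement for Gaussian posteriors follows from Proposition 3.3. ∎
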